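\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rc}{rc}

\title{The Boolean Rank of $n$-gons:\\ the Exact Value for Almost All $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boolean rank, or rectangle covering number, of the slack matrix of a convex $n$-gon depends only on $n$. Vandaele, Gillis and Glineur proved that it is at least the smallest integer $r\geq 2$ with $n\leq\frac{\lceil r/2\rceil}{r-1}\binom{r}{\lfloor r/2\rfloor}$. We prove that this integer is the exact value for all $n$ outside a set of density zero. For every sufficiently large $n$ it is off by at most one, and it is off by one for infinitely many $n$. The main step is the construction of an induced crown with $(1-o(1))\binom{r}{\lfloor r/2\rfloor}$ elements in the lattice of subsets of an $r$-set, which is asymptotically optimal. As a consequence, the refined rectangle covering bound is $(1+o(1))\log_2 n$ for $n$-gons, so it cannot determine their extension complexity when $n$ is large.
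\end{abstract}

\section{Introduction}\label{intro}

The extension complexity of a polytope $P$ is the least number of facets of a polyhedron that projects onto $P$. Yannakakis~\cite{Y91} identified it with the nonnegative rank of the slack matrix of $P$, whose entry $(i,j)$ is the slack of the $j$th vertex in the $i$th facet inequality. Here the nonnegative rank $\rank_+(S)$ is the least number of nonnegative rank-one matrices that sum to $S$.

The support of each such summand is a \emph{rectangle} of $S$, that is, a product of a set of rows and a set of columns on which $S$ is positive. The least number of rectangles that cover the positive entries of $S$ is its \emph{boolean rank}, or rectangle covering number, and is denoted $\rc(S)$. The inequality $\rc(S)\leq\rank_+(S)$ is the basic combinatorial lower bound on extension complexity; see~\cite{FKPT13}.

This paper concerns the slack matrix $S_n$ of a convex $n$-gon, $n\geq3$. With indices taken modulo $n$, its rows and columns can be numbered so that
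\begin{equation}\label{pattern}
S_n(i,j)=0\quad\iff\quad i\in\{j,j+1\}.
\end{equation}
Hence $\rc(S_n)$ is the same for all $n$-gons, regular or not. Throughout, we write
\[
C_r=\binom{r}{\lfloor r/2\rfloor},\qquad
B_r=\frac{\lceil r/2\rceil}{r-1}\,C_r,\qquad
\rho(n)=\min\{r\geq2\mid n\leq B_r\}.
\]

\paragraph{Boolean rank of $n$-gons}
An $n$-by-$n$ matrix with exactly one zero in each row and column has boolean rank $\min\{r\mid n\leq C_r\}$~\cite{CGP81}. The pattern~\eqref{pattern}, with two zeros in each row and column, was studied by Barefoot, Hefner, Jones and Lundgren in 1986~\cite{BHJL86}.

\emph{Lower bounds.} Sperner's theorem gives $n\leq C_r$ for $r=\rc(S_n)$. Vandaele, Gillis and Glineur~\cite{VGG17} gained a factor of nearly two by proving that $\rc(S_n)\geq\rho(n)$, and they observed equality for many small $n$. Further small cases have been treated by computer~\cite{GGS17,EKS26,Zhu26}. For instance, Zhu~\cite{Zhu26} showed that $\rc(S_n)=9=\rho(n)+1$ for $35\leq n\leq40$.

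\emph{Upper bounds.} The nonnegative factorizations of the regular $n$-gon in~\cite{FRT12} and~\cite[Theorem~3]{VGG17} imply that
\begin{equation}\label{twolog}
\rc(S_n)\leq2\lceil\log_2n\rceil ,
\end{equation}
which is about twice $\rho(n)$. In the language of cover-free families on cycles, a Gray code construction lowers the leading constant to about $1.89$~\cite{PM}. Goucha, Gouveia and Silva~\cite{GGS17} computed upper bounds for $n\leq91$ and suggested that $\rc(S_n)$ is asymptotic to $\log_2n$.

\paragraph{Contribution of the Paper}
Our main result (Theorem~\ref{main}) is that, for all sufficiently large $r$,
\[
\rc(S_n)\leq r\qquad\text{whenever}\qquad 3\leq n\leq\Bigl(\frac12-r^{-1/22}\Bigr)C_r .
\]
Since $B_r=(\frac12+O(\frac1r))C_r$, this matches the bound of~\cite{VGG17}. It follows that
\[
\rc(S_n)=\rho(n)\ \text{ for all $n$ outside a set of density zero,}
\]
and that $\rc(S_n)\in\{\rho(n),\rho(n)+1\}$ for all sufficiently large $n$. We also sharpen the lower bound slightly for odd $r$, which shows that the value $\rho(n)+1$ occurs infinitely often.

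The analogous statement for the graph of the hypercube is false. There, counting shows that an induced cycle uses at most about half of the vertices, but the true density is bounded away from one half~\cite{Gap26}.

Two of our tools have precedents. Katona and Nagy~\cite{KN15} and Dove and Griggs~\cite{DG15} determined asymptotically how many mutually incomparable copies of a \emph{fixed} poset fit in the boolean lattice. We borrow their device of ordering the copies and then placing them on decreasing levels of a second cube. Joining parallel copies of a path along a Gray code is familiar from constructions of snakes in the hypercube; see, e.g.,~\cite{AK88}. Our task is to join exponentially many copies into a single cycle of prescribed length while losing only a vanishing fraction of the elements.

We do not settle the conjecture of~\cite{VGG17} that their upper bound on the \emph{nonnegative} rank of the regular $n$-gon is tight. We do show that the refined rectangle covering bound, which confirms it for small $n$, cannot confirm it for large $n$.

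Section~\ref{crowns} restates the problem in terms of posets. Section~\ref{lower} contains the lower bound, and Section~\ref{facto} contains the construction and its consequences. Section~\ref{conclu} lists some open questions.

\section{The Slack Matrices of $n$-gons and Crowns}\label{crowns}

Let $Q_r$ be the set of subsets of $\{1,\dots,r\}$, ordered by inclusion. Products of posets are ordered coordinatewise, so that $Q_d\times Q_m$ is isomorphic to $Q_{d+m}$.

A \emph{fence} in a poset is a nonempty sequence of distinct elements, two of which are comparable if and only if they are consecutive. A \emph{crown of order} $n\geq3$ is a cyclic sequence of $2n$ distinct elements with the same property. Neither contains a chain of three elements. Hence, apart from one-element fences, their elements are alternately \emph{low} (below their neighbours) and \emph{high} (above them). We will often use that a low element $b$ of a fence $F$ is minimal in $F$: if $x\in F$ and $x\leq b$, then $x=b$.

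The following reformulation is standard; compare~\cite{VGG17,Zhu26}.

\begin{lemma}\label{dict}
For $n\geq3$, we have $\rc(S_n)\leq r$ if and only if $Q_r$ contains a crown of order $n$.
\end{lemma}

\begin{proof}
Encode $r$ products $I_k\times J_k$, possibly empty, by the sets $s_i=\{k\mid i\in I_k\}$ and $t_j=\{k\mid j\notin J_k\}$. The entry $(i,j)$ lies in exactly $|s_i\setminus t_j|$ of the products. So they form a rectangle covering of $S_n$ if and only if
\begin{equation}\label{incl}
s_i\subseteq t_j\quad\iff\quad i\in\{j,j+1\}.
\end{equation}
A crown $s_1,t_1,\dots,s_n,t_n$ with low elements $s_i$ satisfies~\eqref{incl}.

Conversely, assume~\eqref{incl}. If $s_i\subseteq s_h$, then $s_i$ lies in both $t_{h-1}$ and $t_h$, so $i=h$. Likewise, $t_j\subseteq t_h$ forces $j=h$. Finally, $t_j\subseteq s_i$ would put both $s_j$ and $s_{j+1}$ inside $s_i$, which is impossible. Hence the $2n$ sets form a crown.
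\end{proof}

For example, the factorization of the hexagon of size five displayed in~\cite{VGG17} corresponds to the following crown of order six in $Q_5$:
\[
45\subset245\supset25\subset235\supset23\subset234\supset34\subset134\supset13\subset135\supset15\subset145\supset45 .
\]

\section{Lower bound for the boolean rank of $S_n$}\label{lower}

We use the following result.

\begin{theorem}[{\cite[Corollary~3]{VGG17}}]\label{vgg}
If $r=\rc(S_n)$, then $n\leq B_r$. In particular, $\rc(S_n)\geq\rho(n)$.
\end{theorem}

For odd $r$ we have $B_r=(\frac12+\frac1{r-1})C_r$. To improve on this, we combine the chain counting of~\cite{VGG17}, in the weighted form used in~\cite{Zhu26}, with the skew version of Bollob\'as's theorem~\cite{F82}. The latter states that if $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ are $k$-element sets with $X_i\cap Y_i=\emptyset$ for all $i$ and $X_i\cap Y_j\neq\emptyset$ for all $i<j$, then $N\leq\binom{2k}{k}$.

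\begin{theorem}\label{odd}
Let $r\geq5$ be odd. If $\rc(S_n)\leq r$, then
\[
n\leq\Bigl(\frac12+\frac1r\Bigr)C_r+\frac2{r+1}.
\]
\end{theorem}

\begin{proof}
Write $r=2k+1$ and $C=C_r$, and take a crown satisfying~\eqref{incl}. Its $2n$ comparable pairs $s\subset t$ are called edges, and the type of an edge is $(a,b)=(|s|,|t|)$. No element of a crown is comparable with all the others, so $1\leq a<b\leq r-1$.

A maximal chain of $Q_r$ meets the crown in nothing, in one element, or in one edge. Each element lies in two edges. Hence the probability that a uniformly random maximal chain meets the crown is the sum, over all edges, of
\[
w(a,b)=\frac1{2\binom ra}+\frac1{\binom rb}\left(\frac12-\frac1{\binom ba}\right),
\]
and this sum is at most one. For the middle type, $w(k,k+1)=\frac1C\bigl(1-\frac1{k+1}\bigr)$.

We claim that $w(a,b)\geq1/C$ for every other type. Since $w(a,b)=w(r-b,r-a)$, we may assume that $b\geq k+2$, so that $\binom rb\leq\frac{k}{k+2}C$. There are three cases.
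\begin{itemize}
\item If $a=b-1$, then $w(a,b)=\frac{r-1}{2r}\binom{r-1}{a}^{-1}\geq\frac kr\binom{2k}{k+1}^{-1}=\frac1C$.
\item If $2\leq a\leq b-2$, then $\binom ba\geq\binom{k+2}2$, and
\[
C\,w(a,b)\geq\frac12+\frac{k+2}{k}\left(\frac12-\frac2{(k+1)(k+2)}\right)=1+\frac{k-1}{k(k+1)}.
\]
\item If $a=1$, then $w(a,b)\geq\frac1{2r}\geq\frac1C$ because $r\geq5$.
\end{itemize}
Therefore, if $E$ edges have the middle type, then $2n\leq C+E/(k+1)$.

Now consider the edges $s_i\subset t_i$ of middle type with $1\leq i\leq n-1$. By~\eqref{incl}, the sets $s_i$ and the complements of the sets $t_i$ satisfy the hypotheses of the skew theorem, so there are at most $\binom{2k}k$ such edges. The same holds for the edges $s_{i+1}\subset t_i$ with $1\leq i\leq n-1$, taken in reverse order. Thus $E\leq2\binom{2k}k+2$. The result follows from $\binom{2k}k/(k+1)=C/r$.
\end{proof}

For example, $B_9=78.75$ whereas Theorem~\ref{odd} gives $n\leq77$ for $r=9$. With the upper bound in~\cite[Table~1]{GGS17}, this gives $\rc(S_{78})=10$.

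\section{Explicit boolean factorization of the slack matrices $S_n$}\label{facto}

The plan is to cover almost all of a small cube by a few long fences, which may be comparable with one another, but only in one direction. A list of fences $F_1,\dots,F_N$ is an \emph{ordered family} if
\[
x\in F_a,\quad x'\in F_b,\quad x\leq x'\qquad\Longrightarrow\qquad a\leq b .
\]
In particular, its members are disjoint. Ordered families can be refined: given a poset $P$ and an ordered family inside each $F_a\times P$, the concatenation of these families is again ordered.

The construction has three steps. First, we partition a cube into an ordered family of fences whose average length is large (Lemma~\ref{doubling}). Second, we join the copies of a long fence over a whole level of another cube into one fence (Lemma~\ref{joining}). Third, we put later fences on lower levels, which removes all comparabilities between different fences, and we link them into a crown (Theorem~\ref{main}).

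\subsection{A partition into long fences}

We begin with an example. The cube $Q_2$ is partitioned by the ordered family $(\emptyset)$, $(1,12,2)$. Take four copies of each fence, one for each subset of $\{3,4\}$. The two middle copies can be connected through the first element of the top copy. This gives the following ordered family in $Q_4$:
\[
(\emptyset),\quad(3,34,4),\quad(1,12,2),\quad(23,123,13,134,14,124,24),\quad(1234,234).
\]

\begin{lemma}\label{doubling}
For every $j\geq0$, the cube $Q_{2j}$ is partitioned by an ordered family of at most $3^j$ fences.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. By refinement, it suffices to partition $F\times Q_2$ into an ordered family of at most three fences, for any fence $F$. Let $x_0$ be the first element of $F$. If $x_0$ is minimal in $F$, take
\[
F\times\{\emptyset\},\qquad
\bigl(F\times\{\{1\},\{2\}\}\bigr)\cup\{(x_0,\{1,2\})\},\qquad
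(F\setminus\{x_0\})\times\{\{1,2\}\},
\]
omitting the last set if it is empty.

In the second set, the two copies of $F$ are mutually incomparable, and $(x_0,\{1,2\})$ is comparable only with $(x_0,\{1\})$ and $(x_0,\{2\})$. So this set is a fence. The list is ordered: by the second coordinates, a violation could only be an element of the third set below $(x_0,\{1,2\})$, and the minimality of $x_0$ excludes this.

If $x_0$ is not minimal in $F$, then it is maximal, and we use the order-dual construction.
\end{proof}

\subsection{Joining the copies of a fence}\label{secjoin}

Fix integers $p,m\geq2$, put
\[
K=K(p,m)=2^{p+3}(m+1)^2,
\]
and let $F$ be a fence with more than $K$ elements, written from left to right. We work in $F\times Q_p\times Q_m$. The copies $F\times\{u\}\times\{y\}$ with $u$ fixed and $|y|=\ell$ are mutually incomparable, and we want to traverse them back and forth. The factor $Q_p$ provides room for the turns.

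\paragraph{Zones.}
Let $\top=\{1,\dots,p\}$, and let $U$ consist of the $2^p-p-1$ sets $u\in Q_p$ with $|u|\leq p-2$, listed by nondecreasing size. For each $u\in U$, fix a set $u^+$ with $u\subsetneq u^+\subsetneq\top$. List the pairs $(u,\ell)\in U\times\{0,\dots,m\}$ lexicographically, comparing $u$ first.

The \emph{left zone} of the $j$th pair is the $j$th block of $2m+2$ successive low elements of $F$, counted from the left. Its \emph{right zone} is the $j$th such block counted from the right. There are at most $2^p(m+1)$ pairs. So all left zones lie among the first $K/2$ elements of $F$, and all right zones lie among the last $K/2$. Label the elements of each zone $0,1,\dots,2m+1$.

\paragraph{Routes.}
A \emph{route} on level $\ell$ is a sequence $y_1,\dots,y_M$, $M\geq1$, of distinct $\ell$-subsets of $\{1,\dots,m\}$ such that each intersection $c_k=y_k\cap y_{k+1}$ has $\ell-1$ elements. It is \emph{complete} if $M=\binom m\ell$.

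Complete routes exist, by the usual induction on $m$. The cases $\ell\in\{0,m\}$ are trivial. Otherwise, list first the $\ell$-subsets of $\{1,\dots,m-1\}$, ending at some set $y$. Then list its $(\ell-1)$-subsets, relabelled so as to start inside $y$, and add the element $m$ to each.

Two distinct indices $k,k'\in\{1,\dots,M-1\}$ of the same parity \emph{conflict} if $c_k$ is contained in $y_{k'}$ or in $y_{k'+1}$, or if this holds with $k$ and $k'$ exchanged. The set $c_k$ has at most $m$ supersets of size $\ell$, and each of them is $y_{k'}$ or $y_{k'+1}$ for at most one $k'$ of the given parity. So the conflict graph can be oriented with outdegrees at most $m$, and each of its subgraphs has a vertex of degree at most $2m$. It therefore has a proper colouring with the colours $1,\dots,2m+1$.

A route together with such a colouring is a \emph{coloured route}. The colouring stays proper if the route is cut down to an initial segment, or if $\{1,\dots,m\}$ is permuted.

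\paragraph{The joined fence.}
Take a pair $(u,\ell)$ and a coloured route on level $\ell$, and give the indices $0$ and $M$ the colour $0$. For $0\leq k\leq M$, let $b_k$ be the element labelled by the colour of $k$, in the left zone of $(u,\ell)$ if $k$ is even and in its right zone if $k$ is odd. Define the \emph{runs} $R_1,\dots,R_M$ and the \emph{turns} $T_1,\dots,T_{M-1}$ by
\begin{align*}
R_k&=\bigl((x,u,y_k)\ :\ x\text{ goes along $F$ from $b_{k-1}$ to $b_k$}\bigr),\\
T_k&=\bigl((b_k,u^+,y_k),\ (b_k,u^+,c_k),\ (b_k,u^+,y_{k+1})\bigr).
\end{align*}
Let $G(F,u,\ell)$ be the sequence
\begin{equation}\label{G}
(b_0,\top,y_1),\ R_1,\ T_1,\ R_2,\ T_2,\ \dots,\ T_{M-1},\ R_M,\ (b_M,\top,y_M).
\end{equation}

\begin{lemma}\label{joining}
Choose any coloured route for each pair $(u,\ell)$. Then $G(F,u,\ell)$ is a fence whose two ends are high, and it has at least $M(|F|-K)$ elements, where $M$ is the length of its route. Listed in the order of the pairs, these fences form an ordered family in $F\times Q_p\times Q_m$.
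\end{lemma}

\begin{proof}
Each run has at least $|F|-K$ elements. Consecutive terms of~\eqref{G} are comparable, and each end is above its neighbour. We check that there are no other comparabilities.
\begin{itemize}
\item Each run is a copy of a segment of $F$. Different runs are mutually incomparable because the $y_k$ are distinct sets of the same size.
\item An element $(x,u,y_k)$ of a run is not above any element $(b,v,y)$ outside the runs, since $v\supsetneq u$. If it is below one, then $x=b$ because $b$ is low in $F$, and $y=y_k$ because $|y|\leq\ell$. The two elements are then consecutive in~\eqref{G}.
\item Two comparable elements outside the runs have the same first coordinate, since both first coordinates are low in $F$. So their indices have the same parity and the same colour. If this colour is $0$, they are the two ends and $M$ is even, but then $y_1\neq y_M$. If they belong to different turns $T_k$ and $T_{k'}$, then $y_k,y_{k+1},y_{k'},y_{k'+1}$ are distinct and $k,k'$ do not conflict, so their third coordinates are incomparable. Within one turn, only consecutive elements are comparable.
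\end{itemize}
The same checks show that the terms of~\eqref{G} are distinct. Hence $G(F,u,\ell)$ is a fence.

Now suppose that $(u',\ell')$ comes strictly before $(u,\ell)$, and that
\[
z=(x,v,y)\in G(F,u,\ell),\qquad z'=(x',v',y')\in G(F,u',\ell'),\qquad z\leq z'.
\]
If $z'$ is not in a run, then $x'$ is low, so $x=x'$ lies in a zone of $(u',\ell')$. This is impossible, because $x$ lies in or between the zones of $(u,\ell)$, and these are further from the ends of $F$.

If $z'$ is in a run, then $u\subseteq v\subseteq u'$. As $u'$ does not come after $u$, this forces $u=v=u'$. So $z$ is in a run too, and $y\subseteq y'$ gives $\ell\leq\ell'$. This contradicts the order of the two pairs.
\end{proof}

Combining the two lemmas gives a family whose fences are far longer, on average, than they are numerous.

\begin{lemma}\label{long}
For all sufficiently large $p$, the cube $Q_{53p}$ contains an ordered family of at most $2^{9p}$ fences that covers all but a fraction $O(p^22^{-p})$ of its elements.
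\end{lemma}

\begin{proof}
Partition $Q_{10p}$ by Lemma~\ref{doubling} with $j=5p$. Put $m=42p$ and $K=K(p,m)=O(p^22^p)$. Discard the fences with at most $K$ elements, and apply Lemma~\ref{joining} with complete routes to the others.

By refinement, we get an ordered family in $Q_{10p}\times Q_p\times Q_{42p}$. It has at most $3^{5p}2^p(42p+1)=486^p(42p+1)$ members, which is at most $2^{9p}$ for large $p$. It covers at least
\[
\bigl(4^{5p}-3^{5p}K\bigr)\,(2^p-p-1)\,2^{42p}
\]
elements. The claim follows because $(3/4)^5<1/4$.
\end{proof}

\subsection{Closing the crown}

\begin{theorem}\label{main}
For all sufficiently large $r$, and every $n$ with
\[
3\leq n\leq\Bigl(\frac12-r^{-1/22}\Bigr)\binom r{\lfloor r/2\rfloor},
\]
we have $\rc(S_n)\leq r$.
\end{theorem}

\begin{proof}
Put
\[
p=\Bigl\lfloor\frac{\log_2r}{21}\Bigr\rfloor,\qquad d=53p,\qquad m=r-d-p,\qquad K=K(p,m)=O(2^{43p}).
\]
If $n<2^{d+1}$, then~\eqref{twolog} gives $\rc(S_n)\leq2d+2\leq r$. So assume that $n\geq2^{d+1}$. By Lemma~\ref{dict}, we need a crown of order $n$ in $Q_d\times Q_p\times Q_m$.

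\paragraph{Step 1: mutually incomparable fences.}
Take the family of Lemma~\ref{long} in $Q_d$ and discard its fences with at most $K$ elements. List lexicographically the pairs consisting of a remaining fence and a set in $U$, as $(F_g,u_g)$ for $1\leq g\leq N$. Then $N\leq2^{10p}$. Put
\[
\ell_g=\lfloor m/2\rfloor-N-2g,\qquad G_g=G(F_g,u_g,\ell_g).
\]
Whatever coloured routes are used, $G_1,\dots,G_N$ is an ordered family, by Lemma~\ref{joining} and refinement. Moreover, the third coordinates in $G_g$ have size $\ell_g$ or $\ell_g-1$. For $g<g'$ we have $\ell_g-1>\ell_{g'}$, so no element of $G_g$ is below an element of $G_{g'}$ either. Thus elements of different fences $G_g$ are incomparable.

\paragraph{Step 2: their total length.}
Fix a complete coloured route for each $g$. Since $m/2-\ell_g\leq3N+1$ and $N^2/m=O(2^{-p})$, we have $\binom m{\ell_g}\geq(1-O(2^{-p}))C_m$. Also $2^{9p}K=O(2^{d-p})$. Hence, by Lemmas~\ref{joining} and~\ref{long},
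\[
\sum_{g=1}^N|G_g|\ \geq\ \sum_{g=1}^N(|F_g|-K)\binom m{\ell_g}\ \geq\ \bigl(1-O(p^22^{-p})\bigr)\,2^{d+p}\,C_m .
\]
We have $2^{d+p}C_m\geq C_r$, because $C_{i+1}\leq2C_i$ for all $i$. We also have $p^22^{-p}=o(r^{-1/22})$. So the sum exceeds $2n$ for large $r$.

\paragraph{Step 3: adjusting the length.}
For $1\leq h\leq N$ and $2\leq M\leq\binom m{\ell_h}$, keep only $G_1,\dots,G_h$, and build $G_h$ from the first $M$ sets of its coloured route. Put
\[
L(h,M)=|G_1|+\dots+|G_h|+h+4 .
\]
Each $|G_g|$ is odd, as both ends are high, so $L(h,M)$ is even.

Go through the pairs $(h,M)$ in lexicographic order. Each step creates or changes at most two runs, each of at most $2^d$ elements, and otherwise adds at most $6$ to $L$. So $L$ increases by at most $2^{d+2}$ per step. Its first value is at most $2^{d+2}\leq2n$, and its last value exceeds $2n$. We can therefore fix $(h,M)$ such that
\[
2n=L(h,M)+2q-2\qquad\text{for an integer $q$ with }1\leq q\leq2^{d+1}.
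\]

\paragraph{Step 4: linking the fences.}
Let $\Omega=\{1,\dots,2d+4\}$. By~\eqref{twolog} and Lemma~\ref{dict}, the subsets of $\Omega$ contain a crown of order $2^{d+2}$. Let $\omega_1,\dots,\omega_{2q-1}$ be consecutive elements of this crown, with $\omega_1$ and $\omega_{2q-1}$ low. Choose distinct elements $\alpha_0,\dots,\alpha_h,\beta$ of $\{1,\dots,m\}\setminus\Omega$.

Let $y$ and $y'$ be the first and last sets of the route of $G_g$, where $g\leq h$. They are distinct and of the same size, and at least $m-2\ell_g\geq2N$ elements lie outside $y\cup y'$. We may therefore apply a permutation of $\{1,\dots,m\}$ to this route so that
\[
\alpha_{g-1}\in y\setminus y',\qquad\alpha_g\in y'\setminus y,
\]
and so that $\beta$ and all the other $\alpha_i$ lie outside $y\cup y'$. Do this separately for each $g$. It changes neither the lengths of the fences nor the conclusion of Step~1.

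For $Y\subseteq\{1,\dots,m\}$, write $[Y]=(\emptyset,\top,Y)$. Consider the cyclic sequence
\begin{gather*}
[\{\alpha_0\}],\ G_1,\ [\{\alpha_1\}],\ G_2,\ \dots,\ G_h,\ [\{\alpha_h\}],\\
[\omega_1\cup\{\alpha_h,\beta\}],\ \ [\omega_1\cup\{\beta\}],\ [\omega_2\cup\{\beta\}],\ \dots,\ [\omega_{2q-1}\cup\{\beta\}],\ \ [\omega_{2q-1}\cup\{\alpha_0,\beta\}].
\end{gather*}
It has $\sum_{g\leq h}|G_g|+(h+1)+(2q+1)=2n$ terms. Call its bracketed terms \emph{links}.

The third coordinate of a link has at most $2d+6<\ell_g-1$ elements, so no link is above an element of any $G_g$. The second coordinate of a link is $\top$, so the only elements of $G_g$ that can be above it are the two ends. By the choice of the permutations, a link containing $\beta$ is below no end, and $[\{\alpha_i\}]$ is below exactly those ends that are next to it in the sequence.

Among themselves, the links $[\omega_i\cup\{\beta\}]$ form a fence. Since $\omega_1$ is low, the only links comparable with $[\omega_1\cup\{\alpha_h,\beta\}]$ are $[\{\alpha_h\}]$ and $[\omega_1\cup\{\beta\}]$. The same reasoning applies to the last link, and the links $[\{\alpha_i\}]$ are comparable with no further links. Hence the sequence is a crown of order $n$.
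\end{proof}

\subsection{Tightness of the bound}

\begin{corollary}\label{exact}
\begin{enumerate}[(i)]
\item For all sufficiently large $n$, we have $\rc(S_n)\in\{\rho(n),\rho(n)+1\}$.
\item There are constants $c_1,c_2>0$ such that, for all sufficiently large $X$,
\[
\frac{c_1X}{(\log X)^2}\ \leq\ \#\{3\leq n\leq X\mid\rc(S_n)\neq\rho(n)\}\ \leq\ \frac{c_2X}{(\log X)^{1/22}} .
\]
\item As $n\to\infty$, we have $\rc(S_n)=\bigl\lceil\log_2n+\frac12\log_2(2\pi\log_2n)+o(1)\bigr\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $B_r=(\frac12+O(\frac1r))C_r$ and that $C_{r+1}/C_r\to2$. If $\rho(n)=r$, then $n\leq B_r=(\frac14+o(1))C_{r+1}$. So Theorems~\ref{vgg} and~\ref{main} give (i).

By the same theorems, only $O(r^{-1/22}C_r)$ integers $n$ satisfy $\rho(n)=r\neq\rc(S_n)$. These bounds grow geometrically in $r$, and $C_{\rho(X)}=O(X)$. Summing over $r\leq\rho(X)$ gives the upper bound in (ii).

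For the lower bound, let $r$ be the largest odd integer with $B_r\leq X$, so that $C_r=\Theta(X)$. By Theorem~\ref{odd}, every $n$ with $(\frac12+\frac1r)C_r+1<n\leq B_r$ satisfies $\rho(n)\leq r<\rc(S_n)$. There are at least $\frac{C_r}{r(r-1)}-2$ such integers.

Finally, by Stirling's formula, the thresholds in Theorems~\ref{vgg} and~\ref{main} both equal $(1+o(1))2^r/\sqrt{2\pi r}$. Inverting this expression gives (iii).
\end{proof}

The \emph{refined rectangle covering bound}~\cite{OVW14,VGG17} is a stronger lower bound on the nonnegative rank. It counts the rectangles in a smallest covering in which every nonsingular $2$-by-$2$ submatrix also meets at least two rectangles. It equals the extension complexity of the regular $n$-gon for $6\leq n\leq13$~\cite[Table~1]{VGG17}, and it has been the subject of recent computations~\cite{BVG26,EKS26}. Any covering that covers each positive entry twice satisfies the extra condition.

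\begin{corollary}\label{refined}
The positive entries of $S_n$ can each be covered at least twice using $\log_2n+O(\sqrt{\log n})$ rectangles. Hence the refined rectangle covering bound of every $n$-gon is $(1+o(1))\log_2n$.
\end{corollary}

\begin{proof}
Let $n$ be large, put $r=\rho(n)+1$, and start from the $r$ rectangles given by the crown in the proof of Theorem~\ref{main}. This crown has $r^{O(1)}$ links. The sizes of its other sets differ by at most $W=2N+d+p=O(r^{10/21})$.

Call a row or column \emph{special} if its set is a link or is next to a link in the crown. Add two rectangles: the link rows times the nonspecial columns, and the nonspecial rows times the link columns.

Consider an entry $(i,j)$ that is still covered exactly once. Either its row and column are both special, or neither $s_i$ nor $t_j$ is a link. In the latter case, $|s_i\setminus t_j|=1$ and $|t_j\setminus s_i|\leq W+1$. So each row and each column contains at most $\Delta=r^{O(W)}$ such entries.

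Now add $\lambda$ independent random rectangles. Each takes every row with probability $1/2$, together with all columns that have no zero in the chosen rows. A positive entry $(i,j)$ is missed by all of them with probability $(7/8)^\lambda$. This event depends only on the choices for the rows $i$, $j$ and $j+1$. Among the entries covered once, each such event is therefore independent of the set of all the others except at most $9\Delta$.

By the Lov\'asz local lemma~\cite[Chapter~5]{AS}, all these events can be avoided when $e(9\Delta+1)(7/8)^\lambda\leq1$. This holds for some $\lambda=O(W\log r)=O(\sqrt r)$.
\end{proof}

In contrast, every $n$-gon has extension complexity at least $(1.44-o(1))\log_2n$~\cite{GGS17}.

\section{Conclusion}\label{conclu}

The Sperner-type bound of Vandaele, Gillis and Glineur is the boolean rank of the $n$-gon for almost all $n$. For all sufficiently large $n$ it is off by at most one, and this cannot be improved to equality (Corollary~\ref{exact}).

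Three questions remain. First, the proportion of exceptional $n\leq X$ lies between constant multiples of $(\log X)^{-2}$ and $(\log X)^{-1/22}$. We have not optimized the latter exponent, and the true order is unknown. Second, our crowns use many levels of $Q_r$, whereas it is conjectured in~\cite{GGS17}, following~\cite{BHJL86}, that two middle levels always suffice. By Theorem~\ref{main}, that conjecture would require a crown of order $(\frac12-o(1))C_r$ on those two levels. Third, the extension complexity of the regular $n$-gon is still undetermined for large $n$. By Corollary~\ref{refined}, a proof of the value conjectured in~\cite{VGG17} needs more than rectangle coverings or their refinement.

\end{document}
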